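# Low-rank distribution estimation under local privacy and communication constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many users are needed to learn a distribution on $[k]\times[k]$ whose probability matrix has rank $r$, when each user holds one sample and sends one $b$-bit, $\varepsilon$-locally private message. The two constraints act through a single parameter $S$, which is of order $\varepsilon^2$ for $\varepsilon\le1$ and $\min\{2^b,e^\varepsilon,k^2\}$ otherwise. For $S\le k$, every rank $r\geq 2$ and every number of rounds $t$, we show that the sample complexity at small $\ell_1$ error $\alpha$ is $r^2k^2(k/r)^{1/t}/(S\alpha^2)$, up to logarithmic factors. For one round and for unrestricted sequential interaction, we determine it for all $S$. In the latter case it has a plateau: raising $S$ from $k$ to $k^2/r$ saves at most logarithmic factors. Our protocols run in polynomial time and need no assumption on singular values, coherence or marginals. As a consequence, the private minimax rate for $\eta$-Hölder bivariate densities of fixed rank is $(n\varepsilon^2)^{-\eta/(2\eta+2+1/t)}$ up to logarithmic factors, so every additional round improves the exponent.

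## 1 Introduction

### 1.1 Low-rank models for distributed data

Suppose that $n$ users hold independent samples from a distribution $P$ on $[k]\times[k]$, and that $P$, viewed as a matrix, has rank at most $r$. This is the usual model for pairs of words generated from $r$ topics, or for two categorical attributes that are independent given a latent class. A server with access to the samples can learn $P$ to $\ell_1$ error $\alpha$ from about $rk/\alpha^2$ of them [19].

Such data are often collected from personal devices, which release only a short or privatized message. For unstructured distributions, the cost of this restriction is known, and interaction does not reduce it [1, 2]. Acharya, Canonne, Sun and Tyagi [3] raised the question of what interaction achieves for structured problems, and answered it for sparse and block-sparse means. We address the question for low-rank distributions, including the value of each individual round.

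Fix $b\in\{1,2,\dots,\infty\}$ and $\varepsilon\in(0,\infty]$. A channel $R$ is *admissible* if its output alphabet is finite, of size at most $2^b$, and $R(z\mid x)\le e^\varepsilon R(z\mid x')$ for all $z,x,x'$. An infinite parameter removes the corresponding constraint.

In each round of a *$t$-round protocol*, the server selects some users who have not yet spoken and assigns each an admissible channel. These choices may depend on public randomness and on the messages of earlier rounds. Thus $t=1$ is the non-interactive model, and unrestricted $t$ is the sequentially interactive model.

Let $n_t$ be the least $n$ for which some $t$-round protocol achieves $\|\widehat P-P\|_1\le\alpha$ with probability at least $2/3$, for every $P$ of rank at most $r$. Here $\|\cdot\|_1$ is the entrywise norm. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator (or Euclidean), Frobenius and nuclear norms. The letters $c,C$ denote positive universal constants.

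### 1.2 Summary of main results for discrete distributions

Define
$$S=\min\{2^b,\ (e^\varepsilon-1)^2e^{-\varepsilon},\ k^2\}.$$

**Theorem 1.** *Let $k\ge C$, $2\le r\le k$ and $\alpha\le c/\log k$. The following hold up to factors polylogarithmic in $k$.*

*(a) If $S\le k$ or $t=1$, then*
$$n_t\asymp\frac{r^2k^2}{S\alpha^2}\Big(\frac kr\Big)^{1/t}.$$

*(b) If $t\ge\log k$ or $S\ge k^2/r$, then*
$$n_t\asymp\frac{r^2k^2}{\alpha^2\max\{S\wedge k,\ rS/k\}}.$$

The resulting orders of $\alpha^2n_t$ are as follows.

| | $S\le k$ | $k<S<k^2/r$ | $S\ge k^2/r$ |
|---|---|---|---|
| $t=1$ | $rk^3/S$ | $rk^3/S$ | $rk^3/S$ |
| $1<t<\log k$ | $r^2k^2(k/r)^{1/t}/S$ | not determined here | $rk^3/S$ |
| $t\ge\log k$ | $r^2k^2/S$ | $r^2k$ | $rk^3/S$ |

In particular, the problem is settled for every rank and number of rounds whenever $\varepsilon\le\log k$ or $b\le\log_2k$.

The factor $(k/r)^{1/t}$ has the following interpretation. With $n=g\,r^2k^2/(S\alpha^2)$ users, the first round yields about $gr^2$ bits of information on the factors of $P$. This lets the server ask better questions, and each further round multiplies the information by about $g$. Learning requires $rk$ bits, so we need $g^tr^2\approx rk$.

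### 1.3 Summary of main results for density estimation

For $\eta\in(0,1]$, let $\mathcal H_{\eta,r}$ be the class of densities $f(x,y)=\sum_{l\le r}u_l(x)v_l(y)$ on $[0,1]^2$ that are $\eta$-Hölder with constant $1$. Without privacy, such multi-view densities were studied in [12].

**Corollary 1.** *Fix $r\ge2$, $t\ge1$ and $\eta\in(0,1]$, and let $\varepsilon\le1$. As $\alpha\to0$, the $t$-round sample complexity of learning $\mathcal H_{\eta,r}$ to $L_1$ error $\alpha$ is $\varepsilon^{-2}\alpha^{-2-(2+1/t)/\eta}$, up to factors polylogarithmic in $1/\alpha$.*

Solving for $\alpha$ gives the rate in the abstract. As $t$ grows, its exponent increases strictly toward $\eta/(2\eta+2)$, the private exponent for univariate densities.

### 1.4 Computation and implications for message length

Our protocols use only matrix products, inverses and singular value decompositions, together with a short reweighting loop. They take time polynomial in $k$ and $n$.

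Theorem 1 also shows how long a non-private message must be to recover the centralized rate $rk/\alpha^2$ up to logarithmic factors. For fixed rank, the answer is $(1+o(1))\log_2k$ bits with interaction and $(2-o(1))\log_2k$ bits without it. For rank $k^{\Omega(1)}$, one needs $(2-o(1))\log_2k$ bits even with interaction. This is essentially the length of the raw sample, although the model has only about $rk$ parameters.

### 1.5 Comparison to prior work

Centralized estimation of low-rank count and probability matrices is treated in [12, 18, 19, 23, 27]. McRae and Davenport [23] control the operator norm of count noise through maximal row and column sums of variances, and convert this to a Frobenius bound using the rank. Jain and Orlitsky [19] obtain $\ell_1$ bounds by first normalizing with the marginals. Our one-round protocol uses both techniques.

Under local constraints, a distribution on $D\geq S$ points requires order $D^2/(S\alpha^2)$ users [1, 2, 6, 11, 15]. For our problem and $S\le k$, this places $\alpha^2n_t$ between $r^2k^2/S$ and $k^4/S$. Without privacy, distributed simulation [4] combined with [19] gives the upper bound $\widetilde O(rk^3/S)$. To our knowledge, the optimality of that bound in one round, any improvement through interaction, and the plateau were all unknown.

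Interaction is known to help for block-sparse means [3], quadratic functionals [10] and large-margin classification [14]. Those results compare interactive with non-interactive protocols. Separations between consecutive numbers of rounds are known for pointer chasing [20].

The closest methods come from matrix sensing and eigenvector computation. Our interactive protocol is a variant of the noisy power method [17], and adaptivity gives a related polynomial gain in bandit phase retrieval [22]. The usual power method does not apply directly here, because the noise of a private query grows with the largest row of the query matrix. We control these rows with a regularized form of Lewis weights [13].

Lower bounds that track multiplicative growth of information appear in [21, 25]. Kacham and Woodruff [21] treat rank $r$ by reduction to rank one, in a sensing model with orthogonal measurements. Obtaining the correct dependence on $r$ requires a further idea, since a server can concentrate its knowledge on a few latent directions and then learn those quickly. Before each round, we reveal those directions and measure information only about the rest. The Gaussian conditioning involved resembles that of [9].

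### 1.6 Paper outline

Section 2 constructs and analyzes the protocols. Section 3 proves one lower bound for unrestricted interaction and another for $t$ rounds, and then deduces Theorem 1 and Corollary 1.

We use standard facts on Gaussian matrices, Gaussian concentration and symmetrization [29]. We also use the following bound [28, Theorem 4.1.1]. For fixed $d_1\times d_2$ matrices $A_l$ and independent standard Gaussians $\xi_l$,
$$\mathbb P\Big(\Big\|\sum_l\xi_lA_l\Big\|\ge x\Big)\le(d_1+d_2)e^{-x^2/(2v)},\qquad v=\max\Big\{\Big\|\sum_lA_lA_l^T\Big\|,\Big\|\sum_lA_l^TA_l\Big\|\Big\}.\tag{1}$$

## 2 Upper bounds

In this section $L=\log(ek)$, $D_\mu=\operatorname{diag}(\mu)$, and $A_i$ is the $i$th row of a matrix $A$.

**Theorem 2.** *Let $1\le r\le k$ and $\alpha\le1$. Then*
$$\text{(i)}\quad n_t\le C\,\frac{t^4\,r(r+L)k^2}{(S\wedge k)\,\alpha^2}\Big(\frac kr\Big)^{1/t}\ \text{ for }1\le t\le L,\qquad\qquad\text{(ii)}\quad n_1\le C\,\frac{Lrk^3}{S\alpha^2}.$$

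### 2.1 Estimating a matrix product

Both protocols use the following mechanism, which combines hashing and randomized response in the manner of [7, 11, 15]. For a random variable $\xi$, write $|\xi|_L=(\mathbb E|\xi|^L)^{1/L}$.

**Lemma 1.** *Let $0<s\le S$ and $q=\max\{1,\lfloor s/2\rfloor\}$. Suppose $N$ users hold i.i.d. pairs $(a,v)$, with $a$ in a finite set $\mathcal A$ and $v$ a vector of norm at most $1$. In one round, the server can estimate $\mathbb E[e_av^T]$ with an error $E$ such that, for every convex $\Phi\ge0$,*
$$\mathbb E\,\Phi(E)\le\mathbb E\,\Phi\big(\sigma\operatorname{diag}(N_a)^{1/2}G\big),\qquad\sigma^2\le\frac{Cq}{N^2s}.$$
*Here $G$ is a standard Gaussian matrix, and the $N_a$ are counts independent of $G$ that satisfy*
$$\Big|\sum_{a\in T}N_a\Big|_L\le C\big(N\,\mathbb P(a\in T)+N|T|/q+L\big)\quad\text{for all }T\subseteq\mathcal A.\tag{2}$$

*Proof.* For user $u$, the public randomness supplies a uniformly random map $h_u:\mathcal A\to[q]$ and a standard Gaussian matrix $G_u$ with rows indexed by $\mathcal A$. The user draws a sign $\zeta$ with mean $\|v\|\operatorname{sgn}\langle(G_u)_a,v\rangle$. With probability
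$$\theta=\frac{e^\varepsilon-1}{e^\varepsilon-1+2q}\qquad(\theta=1\text{ if }\varepsilon=\infty),$$
the user reports $(h_u(a),\zeta)$. Otherwise the report is uniform on $[q]\times\{\pm1\}$. The channel is admissible because $2q\le2^b$ and $1+2q\theta/(1-\theta)=e^\varepsilon$.

If $e^\varepsilon\ge2$, then $\theta\ge1/3$ and $q\ge s/4$. Otherwise $q=1$ and $\theta\ge(e^\varepsilon-1)/3$. In both cases $q\theta^2\ge s/36$.

From a report $(c_u,\zeta_u)$, the server forms $Z_u=\zeta_uD_uG_u$, where $D_u$ is the diagonal indicator matrix of $h_u^{-1}(c_u)$. Given the user's pair, $Z_u$ has mean $\theta\sqrt{2/\pi}\,e_av^T$. The estimate $\sqrt{\pi/2}\,(N\theta)^{-1}\sum_uZ_u$ is therefore unbiased.

The matrices $D_u$ and $G_u$ are independent. So after multiplying the $Z_u$ by independent random signs, their sum has the law of $(\sum_uD_u)^{1/2}G$. Symmetrization gives the first claim, with $\sigma=\sqrt{2\pi}/(N\theta)$ and $\operatorname{diag}(N_a)=\sum_uD_u$.

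A user's own label contributes to the sum in (2) only if it lies in $T$. Every other label in $T$ contributes an independent Bernoulli$(1/q)$ variable. Since a binomial variable satisfies $|\xi|_L\le C(\mathbb E\xi+L)$, we obtain (2). ∎

Now put $s=S\wedge k$. Let $W$ be a matrix with $k$ rows, each of norm at most $3$. To *query* $W$, apply Lemma 1 to $N$ fresh users, where a user holding $(i,j)$ takes $a=i$ and $v=W_j^T/3$. Multiplying the result by $3$ gives $Y=PW+E$. Let $p$ be the row marginal of $P$.

**Lemma 2.** *Suppose $N\ge kL$. Fix matrices $F,H$ and weights $\mu_i\ge\max\{p_i,1/k\}$. With probability at least $1-e^{-10L}$,*
$$\|FD_\mu^{-1/2}EH\|^2\le\frac{Ck}{Ns}\,\|F\|^2\|H\|^2(\operatorname{rank}F+\operatorname{rank}H+L).$$

*Proof.* By (2) and $q\le k$,
$$\big|\max_iN_i/\mu_i\big|_L\le Ck^{1/L}(N+Nk/q+kL)\le CNk/q.$$
For a fixed matrix $F'$, the standard bound on the norm of a Gaussian matrix gives
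$$\big|\,\|F'GH\|^2\big|_L\le C\|F'\|^2\|H\|^2(\operatorname{rank}F'+\operatorname{rank}H+L).$$
Apply Lemma 1 with $\Phi(E)=\|FD_\mu^{-1/2}EH\|^{2L}$, condition on the counts, and use Markov's inequality. ∎

Querying the all-ones vector gives an estimate $\hat p$ of $p$. Suppose $Ns\ge Ck^2L$. Lemma 2, with $F=e_i^T$ and weights $p_i+1/k$, shows that $|\hat p_i-p_i|\le(p_i+1/k)/2$ for all $i$, except with probability $ke^{-10L}$. On this event, the weights $\mu_i^0=2(\max\{\hat p_i,0\}+1/k)$ satisfy
$$\mu_i^0\ge p_i+1/k,\qquad\|\mu^0\|_1\le6.\tag{3}$$
We obtain column weights $\nu^0$ in the same way. Both are estimated during the first round, and neither is needed until that round ends.

### 2.2 The interactive protocol

The next lemma will keep the rows of our queries bounded.

**Lemma 3.** *Given $Y\in\mathbb R^{k\times m}$, $\lambda>0$ and weights $\mu_i^{\rm old}\ge1/k$, one can compute in polynomial time weights $\mu\ge\mu^{\rm old}$ such that $\|\mu\|_1\le\|\mu^{\rm old}\|_1+4$ and*
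$$Y_i\Sigma^{-1}Y_i^T\le m\mu_i^2\ \text{ for all }i,\qquad\text{where }\Sigma=Y^TD_\mu^{-1}Y+\lambda I.$$

*Proof.* Start from $\mu^{\rm old}$. While some index violates the inequality, double its weight. The quantities $w_i=Y_i\Sigma^{-1}Y_i^T$ never decrease, so every index that has been doubled satisfies $w_i\ge m\mu_i^2/4$ from then on. The total weight of these indices is therefore at most
$$\frac4m\sum_i\frac{w_i}{\mu_i}=\frac4m\operatorname{tr}(\Sigma^{-1}Y^TD_\mu^{-1}Y)\le4.$$
In particular, there are at most $k\log_2(4k)$ doublings. ∎

Choose a large constant $C_1$, then a large constant $C_2$, and set
$$N=\lfloor n/(5t)\rfloor,\qquad m=\lceil C_1(r+L)\rceil,\qquad\lambda=\frac{C_2k^2}{Ns}.$$
The server maintains weights $\mu,\nu$, initially $\mu^0,\nu^0$, and positive definite $k\times k$ matrices $J,K$, initially $I$.

**Rounds $1,\dots,t-1$.**

1. Draw a standard Gaussian $\Gamma\in\mathbb R^{k\times m}$ and put $W=K^{1/2}\Gamma/\sqrt m$. Query $W$ twice, obtaining $Y=PW+E$ and $Y'=PW+E'$. (Abort if a row of $W$ has norm greater than $3$.)
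2. Update $\mu$ by applying Lemma 3 to $Y$, and let $\Sigma$ be as in that lemma.
3. Set $J=I+m^{-1}D_\mu^{-1}Y'\Sigma^{-1}Y'^TD_\mu^{-1}$.

In the same round, other users carry out the transposed procedure. It queries $P^T$ using the old $J$, and updates $\nu$ and $K$.

**Round $t$.** Draw $W$ as above and query it once. Let $\Pi_1$ be the projection onto the top $r$ left singular vectors of $D_\mu^{-1/2}Y$. Obtain $\Pi_2$ from the transposed procedure. In parallel, query the identity matrix to get $Y_0=P+E_0$. Output
$$\widehat P=D_\mu^{1/2}\,\Pi_1D_\mu^{-1/2}Y_0D_\nu^{-1/2}\Pi_2\,D_\nu^{1/2}.$$

We first list the random events that we need. The sample size in Theorem 2(i) ensures $Ns\ge Ck^2L$, and hence $N\ge kL$. Assume (3), its analogue for $\nu^0$, and $\max_jK_{jj}\le4$. Let $U$ be an orthonormal basis of the column space of $P$. We require:

- **(E1)** The rows of $W$ have norm at most $3$, and $PWW^TP^T\succeq\frac12PKP^T$.
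- **(E2)** $\|D_{\mu^0}^{-1/2}E\|^2\le\lambda$.
- **(E3)** $\|E_i\|^2,\|E_i'\|^2\le\lambda m(\mu_i^0)^2/8$ for each $i$.
- **(E4)** $\|U^TD_\mu^{-1}E'\|^2\le\lambda m$, for the updated $\mu$.
- **(E5)** $\|\Pi_1D_\mu^{-1/2}E_0D_\nu^{-1/2}\Pi_2\|^2\le\lambda m$, in round $t$.

Event (E1) follows from chi-squared tails and the bound on the smallest singular value of an $r\times m$ Gaussian matrix. The others follow from Lemma 2, since $r+L\le m\le Ck$ and all weights are at least $1/k$. For (E4) and (E5), we use that the noise comes from users who played no part in computing the weights and projections.

By Lemma 3 and (E3),
$$J_{ii}\le1+\frac{2Y_i\Sigma^{-1}Y_i^T+2\|E_i'-E_i\|^2/\lambda}{m\mu_i^2}\le4.$$
The same holds for $K$, so the assumption on the diagonal persists. A union bound shows that all the events and their transposed versions hold throughout with probability at least $2/3$. The rest of the argument is deterministic.

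Call $K$ *$(\kappa,\tau)$-aligned* if
$$\|D_\nu^{-1/2}P^Tx\|^2\le\max\{\kappa\,x^TPKP^Tx,\ \tau\,x^TD_\mu x\}\quad\text{for all }x\in\mathbb R^k.$$
Define alignment of $J$ by transposing $P$ and exchanging $\mu$ and $\nu$. Increasing any of the weights preserves alignment. Initially, both matrices are $(k,\tau)$-aligned for every $\tau>0$.

Put $M=D_\mu^{-1/2}PD_\nu^{-1/2}$ and $A=D_\mu^{-1/2}PW$. By (E1), alignment of $K$ implies
$$\|M^Tv\|^2\le\max\{2\kappa\|A^Tv\|^2,\ \tau\|v\|^2\}\quad\text{for all }v.\tag{4}$$

**Lemma 4.** *Let $0<\delta\le1/4$. If $K$ is $(\kappa,\tau)$-aligned before one of the first $t-1$ rounds, then $J$ is $(\kappa',\tau')$-aligned after it, where*
$$\kappa'=6m\max\{1/\delta,\ 8\kappa\lambda/\tau\},\qquad\tau'=\tau/(1-\delta).$$
*The same holds with $J$ and $K$ exchanged.*

*Proof.* We use the updated weights throughout; (4) remains valid for them. Take $y$ with $y^TD_\nu y=1$, and let $z=D_\mu^{-1/2}Py$. We may assume $\|z\|^2>\tau'$, and must show that $y^TP^TJPy\ge\|z\|^2/\kappa'$.

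By (E4), $\|\Sigma^{-1/2}E'^TD_\mu^{-1}Py\|^2\le m\|Py\|^2$. Since $PW=Y'-E'$, it follows that
$$\|\Sigma^{-1/2}A^Tz\|^2\le2\|\Sigma^{-1/2}Y'^TD_\mu^{-1}Py\|^2+2m\|Py\|^2=2m\,y^TP^TJPy.$$
By (E2) and $\mu\ge\mu^0$, we have $\Sigma\preceq3(A^TA+\lambda I)$. Hence
$$6m\,y^TP^TJPy\ge z^TA(A^TA+\lambda I)^{-1}A^Tz=\min_v\big\{\|z-v\|^2+\|A^Tv\|^2/\lambda\big\}.$$

Consider any $v$ with $\|z-v\|^2<\delta\|z\|^2$. It satisfies
$$\langle z,v\rangle^2\ge(1-\delta)\|z\|^2\|v\|^2>\tau\|v\|^2,\qquad\langle z,v\rangle\ge\|z\|^2/2.$$
Also $\|M^Tv\|\ge\langle z,v\rangle$, because $z$ is the image under $M$ of the unit vector $D_\nu^{1/2}y$. So the first term must attain the maximum in (4), and
$$2\kappa\|A^Tv\|^2\ge\|z\|^4/4\ge\tau\|z\|^2/4.$$
The minimum over all $v$ is therefore at least $\|z\|^2\min\{\delta,\tau/(8\kappa\lambda)\}$. ∎

*Proof of Theorem 2(i).* Let $g=(k/r)^{1/t}$ and $\delta=1/(4t)$, and start from $\tau=48m\lambda g$. By Lemma 4, each round replaces $\kappa$ by at most $\max\{24mt,\kappa/g\}$. Before the last round, both matrices are therefore aligned with
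$$\kappa\le\max\{24mt,\ rg\},\qquad\tau\le64m\lambda g.$$

In the last round $A$ has rank at most $r$. By (E2), the $(r+1)$st singular value of $D_\mu^{-1/2}Y$ is at most $\sqrt\lambda$. Thus $\|A^Tv\|\le2\sqrt\lambda$ for every unit vector $v\in\ker\Pi_1$, and (4) gives
$$\|(I-\Pi_1)M\|^2\le\max\{8\kappa\lambda,\tau\}\le Cmt\lambda g.$$
The same bound holds for $\|M(I-\Pi_2)\|^2$.

With (E5), it follows that $\widehat M=D_\mu^{-1/2}\widehat PD_\nu^{-1/2}$ satisfies $\|\widehat M-M\|^2\le Cmt\lambda g$. This difference has rank at most $2r$, and $\|\mu\|_1,\|\nu\|_1\le10t$. By Cauchy–Schwarz,
$$\|\widehat P-P\|_1^2\le\|\mu\|_1\|\nu\|_1\|\widehat M-M\|_F^2\le Ct^3rm\lambda g\le\frac{Ct^4r(r+L)k^2g}{ns}.\qquad∎$$

### 2.3 One round with long messages

*Proof of Theorem 2(ii).* Use three groups of $N=\lfloor n/3\rfloor$ users. The first two supply $\mu=\mu^0$ and $\nu=\nu^0$. The stated sample size suffices for (3), because $k(S\wedge k)\ge S$.

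The third group applies Lemma 1 with parameter $S$, label $a=(i,j)$ and $v=1$. This gives $Y=P+E$. By (2), $q\le k^2$ and $N\ge kL$,
$$\mathbb E\max_i\sum_j\frac{N_{ij}}{\mu_i\nu_j}\le Ck\Big(N+\frac{Nk^2}q+kL\Big)\le\frac{CNk^3}q.$$
The column sums obey the same bound. Lemma 1 and (1), applied conditionally on the counts, give
$$\mathbb E\|D_\mu^{-1/2}ED_\nu^{-1/2}\|^2\le\frac{CLk^3}{NS}.$$

Let $\widehat M$ be the best rank-$r$ approximation to $D_\mu^{-1/2}YD_\nu^{-1/2}$, and output $\widehat P=D_\mu^{1/2}\widehat MD_\nu^{1/2}$. Then $\|\widehat M-M\|\le2\|D_\mu^{-1/2}ED_\nu^{-1/2}\|$ and $\|\widehat P-P\|_1\le6\sqrt{2r}\,\|\widehat M-M\|$. Markov's inequality finishes the proof. ∎

## 3 Minimax lower bounds

### 3.1 A common hard family

We use one construction for discrete and continuous data. Let $1\le\rho\le d$, with $d$ larger than a universal constant. In Sections 3.1–3.3, $L=\log(ed)$ and $\alpha\le c/L$.

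Let $\pi$ be a probability measure. Let $\psi_{ij}$, for $i,j\in[d]$, be functions supported on disjoint sets of measure $d^{-2}$, with
$$|\psi_{ij}|\le1,\qquad\int\psi_{ij}\,d\pi=0,\qquad\int|\psi_{ij}|\,d\pi\ge\frac1{4d^2}.$$
Set $\gamma=C_3\alpha/\sqrt\rho$, where $C_3$ is chosen in Lemma 5. For a matrix $\Theta$, let $P_\Theta$ have density $1+\gamma\sum_{ij}\Theta_{ij}\psi_{ij}$ with respect to $\pi$.

Our prior takes $\Theta=XY^T$, where $X,Y\in\mathbb R^{d\times\rho}$ are independent standard Gaussian matrices conditioned on the following event $\mathcal E$:
$$\|X\|,\|Y\|\le C_0\sqrt d,\qquad\max_{ij}|\Theta_{ij}|\le C_0\sqrt\rho\,L,$$
$$\|X^Tv\|^2,\ \|Y^Tv\|^2\le C_0\big(\rho\|v\|^2+L\|v\|_1^2\big)\quad\text{for all }v\in\mathbb R^d.\tag{5}$$

For large $C_0$, this event has probability at least $1/2$. The first line is standard. For (5), a union bound shows that every submatrix with $w=\lceil\rho/L\rceil$ rows has norm at most $C\sqrt{\rho+L}$. Splitting $v$ into blocks of size $w$, in decreasing order of magnitude, gives $\|Y^Tv\|\le C\sqrt{\rho+L}\,(\|v\|+\|v\|_1/\sqrt w)$, which implies (5).

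On $\mathcal E$, the density of $P_\Theta$ lies in $[1/2,3/2]$. We call a protocol *successful* if it has $L_1$ error at most $\alpha$, with probability at least $2/3$, for every such $P_\Theta$.

For an admissible channel $R$, let $p_0(z)=\int R(z\mid x)\,d\pi$ and $f_z=R(z\mid\cdot)/p_0(z)$, discarding outputs with $p_0(z)=0$. We have
$$\sum_zp_0(z)\operatorname{Var}_\pi(f_z)\le S.$$
Indeed, $f_z$ has mean $1$ and range in $[e^{-\varepsilon},e^\varepsilon]$, so its variance is at most $(e^\varepsilon-1)(1-e^{-\varepsilon})$. The sum is also at most $\sum_z\sup_xR(z\mid x)$, which is bounded by the sizes of both the input and output alphabets. For continuous data, we omit $k^2$ from the definition of $S$.

Under $P_\Theta$, the message has law $p_\Theta(z)=p_0(z)(1+\langle A_z,\Theta\rangle)$, where $(A_z)_{ij}=\gamma\int f_z\psi_{ij}\,d\pi$. Replacing $f_z$ by $f_z-1$ leaves $A_z$ unchanged. Cauchy–Schwarz on each support, and $\int f_z\,d\pi=1$, give respectively
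$$\sum_zp_0(z)\|A_z\|_F^2\le\gamma^2S/d^2,\qquad\|A_z\|_1\le\gamma.\tag{6}$$
Since $p_{\Theta'}\ge p_0/2$, bounding Kullback–Leibler divergence by chi-squared divergence gives
$$\mathrm{KL}(p_\Theta\|p_{\Theta'})\le2\sum_zp_0(z)\langle A_z,\Theta-\Theta'\rangle^2.\tag{7}$$

Write $\mathcal N$ for the standard Gaussian law in the relevant dimension. We measure what a random variable $\mathcal G$ reveals about a pair $(X',Y')$ by
$$\mathcal D(X',Y'\mid\mathcal G)=\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(X',Y'\mid\mathcal G)\,\|\,\mathcal N\big).$$
Under the prior alone, this quantity is at most $\log2$ for $(X,Y)$.

**Lemma 5.** *Let $\mathcal G$ contain the public randomness and the messages of a successful protocol. Suppose that*
$$\Theta=M+UX'Y'^TV^T,$$
*where $M,U,V$ are functions of $\mathcal G$, the matrices $U,V\in\mathbb R^{d\times d'}$ have orthonormal columns, and $X',Y'\in\mathbb R^{d'\times\rho'}$. If $d'\ge d/2$, $\rho'\ge\rho/2$ and $\|Y'\|\le C_0\sqrt d$, then $\mathcal D(X',Y'\mid\mathcal G)\ge c\,d\rho$.*

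*Proof.* First fix $U,V$ and let $(X',Y')\sim\mathcal N$. The rows of $U$ have norm at most $1$, so $\sum_i\|U_i\|\ge d'$. The same holds for $V$.

The function $Y'\mapsto\sum_j\|(VY')_j\|$ has mean at least $cd\sqrt\rho$ and is $\sqrt d$-Lipschitz. It therefore exceeds half its mean, except with probability $e^{-cd\rho}$.

Fix such a $Y'$ with $\|Y'\|\le C_0\sqrt d$. The function $X'\mapsto\|UX'Y'^TV^T\|_1$ is $C_0d^{3/2}$-Lipschitz, and its mean is
$$\sqrt{2/\pi}\sum_{ij}\|U_i\|\,\|(VY')_j\|\ge cd^2\sqrt\rho.$$
We apply Gaussian concentration again, together with Anderson's inequality (translation cannot increase the Gaussian measure of a symmetric convex set). For a universal $c_1$ and every fixed matrix $T$, this gives
$$\mathcal N\big\{\|Y'\|\le C_0\sqrt d,\ \|UX'Y'^TV^T-T\|_1\le c_1d^2\sqrt\rho\big\}\le2e^{-cd\rho}.$$

Let $P_{\widehat\Theta}$ be the member of the family nearest to the protocol's output, and take $C_3=8/c_1$. With probability at least $2/3$,
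$$\|\widehat\Theta-\Theta\|_1\le8\alpha d^2/\gamma=c_1d^2\sqrt\rho.$$
With $T=\widehat\Theta-M$, the event above thus has probability at least $2/3$ under the true law of $(\mathcal G,X',Y')$. It has probability at most $2e^{-cd\rho}$ under $\operatorname{Law}(\mathcal G)\otimes\mathcal N$. The data processing inequality proves the claim. ∎

### 3.2 First lower bound

Our first bound applies to any number of rounds. It produces the plateau through (5), which limits how much a long message can say about the factors.

**Theorem 3.** *Every successful protocol satisfies*
$$n\ge\frac{c\,\rho^2d^2}{\alpha^2\min\{S,\ dL+\rho S/d\}}.$$

*Proof.* We bound mutual information by Fisher information, as in [5]. Let $Z$ consist of the public randomness and all messages.

Given $Y$, the law of $X$ is a standard Gaussian conditioned on a convex set. It therefore satisfies the logarithmic Sobolev inequality $\operatorname{Ent}(f)\le\frac12\mathbb E[\|\nabla f\|^2/f]$ [8]. Fix the public randomness, apply this inequality to the likelihood of each sequence of messages, and sum. This gives
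$$I(X;Z\mid Y)\le\tfrac12\mathbb E\|\nabla_X\log p(Z\mid X,Y)\|_F^2.$$

The score is a sum of at most $n$ martingale differences, each of the form $A_zY/(1+\langle A_z,\Theta\rangle)$. Each has conditional second moment at most $2\sum_zp_0(z)\|A_zY\|_F^2$. The bound on $\|Y\|$, and (5) applied to the rows of $A_z$, give
$$\|A_zY\|_F^2\le C\min\big\{d\|A_z\|_F^2,\ \rho\|A_z\|_F^2+L\|A_z\|_1^2\big\}.$$
By (6), we conclude that
$$I(X;Z\mid Y)\le\frac{Cn\gamma^2}d\min\{S,\ dL+\rho S/d\}.$$

The same bound holds for $I(Y;Z\mid X)$. Moreover, $I(Y;Z)\le I(X;Y)+I(Y;Z\mid X)$ and $I(X;Y)\le\log2$. Hence
$$\mathcal D(X,Y\mid Z)\le\log2+I(X,Y;Z)\le2\log2+I(X;Z\mid Y)+I(Y;Z\mid X).$$
Apply Lemma 5 with $M=0$ and $U=V=I$, and substitute $\gamma^2=C_3^2\alpha^2/\rho$. ∎

### 3.3 Second lower bound

**Theorem 4.** *Every successful $t$-round protocol satisfies*
$$n\ge\frac{c\,\rho^2d^2}{L^2S\alpha^2}\Big(\frac d\rho\Big)^{1/t}.$$

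We first compare one round of messages with a Gaussian observation. For a quadratic form $Q(M)=\sum_l\langle A_l,M\rangle^2$ on matrices, put
$$\operatorname{tr}Q=\sum_l\|A_l\|_F^2,\qquad Q_{\rm row}=\sum_lA_lA_l^T,\qquad Q_{\rm col}=\sum_lA_l^TA_l.$$
Let $\xi_l$ be independent standard Gaussians, and set $G_Q=\sum_l\xi_lA_l$. For a square-integrable random matrix $M$ independent of $\xi$, define
$$\mathcal I_Q(M)=I\big(M;(\langle A_l,M\rangle+\xi_l)_l\big).$$
These quantities, and the law of $G_Q$, do not depend on the representation of $Q$.

**Lemma 6.**

*(a) If $Z$ has conditional law $p_M$ given $M$, and $\mathrm{KL}(p_M\|p_{M'})\le Q(M-M')$ on the support of $M$, then $I(M;Z)\le5\,\mathcal I_Q(M)$.*

*(b) $\mathcal I_{Q+Q'}\le\mathcal I_Q+\mathcal I_{Q'}$. Also, for any joint law, $\mathcal I_Q(\sum_{j=1}^4M_j)\le\sum_{j=1}^4\mathcal I_{4Q}(M_j)$.*

*(c) $\mathcal I_Q(M)\le\frac12\sum_l\log(1+\mathbb E\langle A_l,M\rangle^2)\le\frac12\mathbb E\,Q(M)$.*

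*(d) $\mathcal I_Q(M)\le\sup\mathbb E\langle G_Q,M\rangle$, where the supremum is over all couplings of $G_Q$ and $M$.*

Part (d) is a distributional version of a known Gaussian-width bound; see [24].

*Proof.* Put $\vartheta=(\langle A_l,M\rangle)_l$ and $T_u=\sqrt u\,\vartheta+\xi$. Let $e(u)=\mathbb E\|\vartheta-\mathbb E[\vartheta\mid T_u]\|^2$. This function is nonincreasing, and the I-MMSE identity [16] states that $\mathcal I_Q(M)=\frac12\int_0^1e(u)\,du$. If $M'$ is a conditionally independent copy of $M$ given $T_u$, then $\mathbb E\,Q(M-M')=2e(u)$.

For (a), take $T_1$ independent of $Z$ given $M$. By convexity of divergence,
$$I(M;Z)\le I(M;T_1)+I(M;Z\mid T_1)\le\mathcal I_Q(M)+2e(1)\le5\,\mathcal I_Q(M).$$

For (b), information is subadditive over conditionally independent observations. For the second assertion, observe each $M_j$ with independent noise of variance $1/4$ and add the four observations. Part (c) is the capacity bound for a Gaussian channel.

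For (d), let $\vartheta'$ correspond to $M'$, and put $\xi'=T_u-\sqrt u\,\vartheta'$. The pairs $(\vartheta,\xi)$ and $(\vartheta',\xi')$ are exchangeable, and $\mathbb E\langle\vartheta,\xi\rangle=0$. Thus
$$2e(u)=u^{-1/2}\,\mathbb E\langle\vartheta-\vartheta',\xi'-\xi\rangle=2u^{-1/2}\,\mathbb E\langle G_Q,M'\rangle.$$
Integrating over $u$ gives the result. ∎

The next lemma bounds the information gained in a round whose measurements are spread over many row and column directions.

**Lemma 7.** *Let $d'\le d$, $\rho'\le\rho$ and $1\le\beta\le d$. Let $Q$ be a form on $\mathbb R^{d'\times d'}$ with*
$$\operatorname{tr}Q\le\rho\beta,\qquad\|Q_{\rm row}\|,\|Q_{\rm col}\|\le\beta.$$
*Let $X,Y\in\mathbb R^{d'\times\rho'}$ be random, with $\|X\|,\|Y\|\le C_0\sqrt d$ and $\mathrm{KL}(\operatorname{Law}(X,Y)\|\mathcal N)=D$. Then*
$$\mathcal I_Q(XY^T)\le C\beta L(\rho^2+D).$$

*Proof.* Choose a representation of $Q$ in which the $A_l$ are orthogonal. At most $\rho^2$ of them have $\|A_l\|_F^2>\beta/\rho$. Since $Q(XY^T)\le Cd^6$, Lemma 6(b,c) shows that these terms contribute at most $C\rho^2L$. Deleting them preserves the hypotheses, so we may assume $\|A_l\|_F^2\le\beta/\rho$ for all $l$.

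Talagrand's transportation inequality [26] provides a coupling $(X,Y)=(X_0,Y_0)+(\Delta_X,\Delta_Y)$ such that $(X_0,Y_0)\sim\mathcal N$ and
$$\mathbb E\Lambda\le2D,\qquad\text{where }\Lambda=\|\Delta_X\|_F^2+\|\Delta_Y\|_F^2.$$
The norm bounds on $X$ and $Y$ also give $\mathbb E\Lambda^2\le Cd^4$.

We will need a truncation estimate. Suppose $H\ge0$ satisfies $\mathbb P(H\ge x)\le2d^2e^{-x^2/(2\beta)}$. Integrating the tail gives $\mathbb E(H^2-12\beta L)_+^2\le16\beta^2d^{-4}$. So for any $T\ge0$ with $\mathbb ET^2\le Cd^4$, however it depends on $H$, Cauchy–Schwarz yields
$$\mathbb E[H^2T]\le12\beta L\,\mathbb ET+C\beta.\tag{8}$$

By Lemma 6(b), it suffices to bound $\mathcal I_{4Q}$ for each term of
$$XY^T=X_0Y_0^T+X_0\Delta_Y^T+\Delta_XY_0^T+\Delta_X\Delta_Y^T.$$

*The first term.* We have $\mathbb E\,Q(X_0Y_0^T)=\rho'\operatorname{tr}Q\le\rho^2\beta$, and Lemma 6(c) applies.

*The mixed terms.* Write $Q(X_0\Delta^T)=\|\mathcal T\Delta\|^2$, where $\mathcal T\Delta=(\langle A_l\Delta,X_0\rangle)_l$. The operator $\mathcal T$ is linear in the Gaussian matrix $X_0$, and both its dimensions are at most $d^2$. For a fixed matrix $\Delta$ and a fixed vector $w$,
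$$\mathbb E\|\mathcal T\Delta\|^2=\sum_l\|A_l\Delta\|_F^2\le\beta\|\Delta\|_F^2,\qquad\mathbb E\|\mathcal T^*w\|_F^2=\rho'\Big\|\sum_lw_lA_l\Big\|_F^2\le\beta\|w\|^2.$$
By (1), we may take $H=\|\mathcal T\|$ in (8). Hence
$$\mathbb E\,Q(X_0\Delta_Y^T)\le\mathbb E[H^2\Lambda]\le C\beta(LD+1),$$
and Lemma 6(c) applies. The other mixed term is symmetric.

*The last term.* Here we use Lemma 6(d). Put $T=\|\Delta_X\Delta_Y^T\|_*$, so that $T\le\Lambda/2$. By (1), we may take $H=\|G_Q\|$ in (8). Under any coupling,
$$\mathbb E\langle2G_Q,\Delta_X\Delta_Y^T\rangle\le\mathbb E[2HT]\le\mathbb E[(1+H^2)T]\le C\beta(LD+1).\qquad∎$$

An actual protocol need not spread its measurements. We enforce this by giving the server side information before each round.

*Proof of Theorem 4.* Let $g=(d/\rho)^{1/t}$, and let $C_4$ be a large constant. If $g\le C_4L$, the result follows from Theorem 3. So assume $g>C_4L$, which forces $t\le L$. Put
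$$B=2n\gamma^2S/d^2,\qquad h=\lfloor\rho/(4t)\rfloor,\qquad\beta=\max\{1,\ 4tB/\rho\}.$$
It suffices to show that $\beta\ge g/(C_4L)$. Indeed, this gives $4tB/\rho\ge g/(C_4L)$, which rearranges to the theorem. Since $g\le d$, we may assume $\beta\le d$.

For $\ell=0,\dots,t$, we construct a history $\mathcal G_\ell$ consisting of the public randomness, the messages of the first $\ell$ rounds, and side information. We maintain a decomposition
$$\Theta=M_\ell+U_\ell X_\ell Y_\ell^TV_\ell^T,\qquad X_\ell,Y_\ell\in\mathbb R^{(d-\ell h)\times(\rho-2\ell h)}.$$
Here $M_\ell,U_\ell,V_\ell$ are determined by $\mathcal G_\ell$, the matrices $U_\ell,V_\ell$ have orthonormal columns, and $\|X_\ell\|,\|Y_\ell\|\le C_0\sqrt d$. Write $\mathcal D_\ell=\mathcal D(X_\ell,Y_\ell\mid\mathcal G_\ell)$. We start from $\Theta=XY^T$, with $\mathcal D_0\le\log2$.

*Step 1: the form of the next round.* The history $\mathcal G_{\ell-1}$ determines the channels used in round $\ell$. Sum (7) over their users, and restrict the result to matrices $U_{\ell-1}(\cdot)V_{\ell-1}^T$. By (6), this gives a form $Q$ with $\operatorname{tr}Q\le B$.

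Rotate the columns of $U_{\ell-1}$ and $V_{\ell-1}$ so that $Q_{\rm row}$ and $Q_{\rm col}$ are diagonal with nonincreasing entries. The compensating rotations of $X_{\ell-1}$ and $Y_{\ell-1}$ do not change $\mathcal D_{\ell-1}$.

*Step 2: side information.* Let $X^a,Y^a$ be the first $h$ rows of these two factors, and let $X^b,Y^b$ be the remaining rows. Choose an orthogonal matrix $O$, measurably as a function of $(X^a,Y^a)$, such that $X^aO$ and $Y^aO$ vanish outside their first $2h$ columns. Write
$$X^bO=[X^c\ \ X_\ell],\qquad Y^bO=[Y^c\ \ Y_\ell],$$
where $X^c,Y^c$ have $2h$ columns. Let $\mathcal G'$ be $\mathcal G_{\ell-1}$ together with $X^a,Y^a,X^c,Y^c$. If $h=0$, nothing is revealed and we take $O=I$.

In the product $(X_{\ell-1}O)(Y_{\ell-1}O)^T$, the contribution of the first $2h$ columns is now known. The remainder is $X_\ell Y_\ell^T$, placed in the lower right block. This defines the new decomposition, whose factors still satisfy the norm bounds.

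The change of variables to $(X^a,Y^a,X^c,Y^c,X_\ell,Y_\ell)$ is a bijection that preserves the standard Gaussian law. The chain rule for divergence therefore gives
$$\mathcal D(X_\ell,Y_\ell\mid\mathcal G')\le\mathcal D_{\ell-1}.$$

*Step 3: the messages.* Let $Q'$ be the restriction of $Q$ to the lower right block. Since the $h$ largest row and column directions have been removed,
$$\|Q'_{\rm row}\|,\|Q'_{\rm col}\|\le\frac B{h+1}\le\beta,\qquad\operatorname{tr}Q'\le B\le\rho\beta.$$

The side information is a function of $(X,Y)$, the public randomness and earlier messages, while the users in round $\ell$ are fresh. Given $\mathcal G'$, the law of their messages $Z_\ell$ therefore depends only on $X_\ell Y_\ell^T$, and it satisfies the hypothesis of Lemma 6(a) with the form $Q'$.

Set $\mathcal G_\ell=(\mathcal G',Z_\ell)$. Applying Lemmas 6(a) and 7 conditionally on $\mathcal G'$ and averaging, we get
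$$\mathcal D_\ell=\mathcal D(X_\ell,Y_\ell\mid\mathcal G')+I(X_\ell,Y_\ell;Z_\ell\mid\mathcal G')\le\mathcal D_{\ell-1}+C\beta L(\rho^2+\mathcal D_{\ell-1}).$$

*Step 4: conclusion.* Iterating gives $\mathcal D_t\le2\rho^2(C\beta L)^t$. Since $d-th\ge d/2$ and $\rho-2th\ge\rho/2$, Lemma 5 gives $\mathcal D_t\ge cd\rho$. Taking $t$th roots yields $\beta\ge g/(C_4L)$ for a sufficiently large universal $C_4$. ∎

### 3.4 Where do the bounds meet?

*Proof of Theorem 1.* Take $d=\lfloor k/2\rfloor$ and $\rho=\min\{r-1,d\}$, so that $d\asymp k$ and $\rho\asymp r$. Let $\pi$ be uniform on $[2d]\times[d]$, and let $\psi_{ij}=\mathbf 1_{(i,j)}-\mathbf 1_{(d+i,j)}$. Each $P_\Theta$ has rank at most $\rho+1\le r$.

For (a), the lower bound is Theorem 4. The upper bound is Theorem 2(i) when $S\le k$, and Theorem 2(ii) when $t=1$. If $t>\log(ek)$, we use only $\lfloor\log(ek)\rfloor$ rounds, for which the factor $(k/r)^{1/t}$ is at most $e$.

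For (b), the lower bound follows from Theorem 3, because
$$\min\{S,\ d\log(ed)+\rho S/d\}\le C\log(ek)\max\{S\wedge k,\ rS/k\}.$$
The upper bound is the smaller of the two bounds in Theorem 2. When $S\ge k^2/r$, the one-round bound already suffices. ∎

*Proof of Corollary 1.* Here $S\asymp\varepsilon^2$, and constants may depend on $r,t,\eta$.

For the upper bound, partition the square into $k^2$ equal cells, with $k\asymp\alpha^{-1/\eta}$. The matrix of cell probabilities has rank at most $r$, and the corresponding histogram is within $\alpha/2$ of $f$ in $L_1$. Apply Theorem 2(i) with accuracy $\alpha/2$.

For the lower bound, take $\rho=1$ and let $\pi$ be Lebesgue measure. Let $\psi_{ij}$ be $\sin(2\pi dx)\sin(2\pi dy)$, the product of one full sine period in each variable, restricted to cell $(i,j)$ of the $d\times d$ grid. The density of $P_\Theta$ has rank at most $2$. It differs from $1$ by at most $C\alpha\log(ed)$, and its Lipschitz constant is at most $C\alpha d\log(ed)$. Its $\eta$-Hölder constant is therefore at most $C\alpha d^\eta\log(ed)$.

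This is at most $1$ for a suitable $d\asymp(\alpha\log(1/\alpha))^{-1/\eta}$. For small $\alpha$, this choice also satisfies $\alpha\le c/\log(ed)$, so Theorem 4 gives the result. ∎

## 4 Conclusion and future work

For $S\le k$, we have determined up to logarithmic factors how rank, alphabet size, privacy, message length and the number of rounds jointly govern the cost of learning a low-rank distribution. For one round and for unrestricted sequential interaction, the characterization holds for every $S$.

Our bounds do not match in general when $k<S<k^2/r$ and $1<t<\log k$. In that range a protocol may be able to use long messages in some rounds and well-aligned queries in others. We have also not optimized the logarithmic factors, and our lower bounds require $\alpha\le c/\log k$. Finally, it would be useful to extend the analysis to protocols that return to the same user, and to joint distributions of more than two variables.
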